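# Irrelevant Features Make the Feature-Weighted Nearest-Neighbor Rule Bayes Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the one-nearest-neighbor classifier with feature weights fitted by a leave-one-out criterion. The usual ideal for such a method is to remove every irrelevant feature. Its error then tends to the Cover–Hart limit, which can be almost twice the Bayes error. We prove that the method does better by keeping some of these features. With $N$ samples, $J$ pure-noise features and a mild sparsity constraint, the fitted classifier is Bayes consistent for every distribution when $J/\log N\to\infty$. The number $J$ may be nearly exponential in $N$. When $J=O(\log N)$, no choice of weights is universally consistent. With polynomially many noise features, the classifier attains the minimax rate for Hölder classes under a margin condition, up to logarithmic factors, and polynomially many are necessary. Consistency also holds for global minimizers of the $\ell_1$-constrained margin objective of Sun, Todorovic and Goodison at zero kernel width. The reason is that weights on noise features can decide which training samples serve as neighbors.

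**Index Terms:** Feature selection; nearest neighbor; leave-one-out; Bayes consistency; hubs; sample complexity.

## 1 INTRODUCTION

Nearest-neighbor classifiers are sensitive to irrelevant features, and a standard remedy is to learn a weight for each feature [1], [2], [3]. Sun, Todorovic and Goodison [1] fit a weighted Manhattan distance using an upper bound on the leave-one-out (LOO) error. They test their method by appending independent Gaussian features to the data, and they ask how many such features it can tolerate. Their benchmark is the solution available to someone who knows which features are relevant.

That benchmark is not optimal. Suppose that labels are flipped with probability $p<1/2$, so that the Bayes error is $p$. The one-nearest-neighbor rule (1NN) on the relevant features has limiting error $2p(1-p)$ [4]. The known ways to close this gap change the classifier: they let many neighbors vote, or they discard or relabel training samples.

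We show that feature weighting alone closes the gap, provided that the data contain enough irrelevant features. The classifier remains plain 1NN on the whole training set, with the original labels. For $N$ samples and $J$ independent noise features, we prove the following.

1. If $\log N\ll J\ll N/\log^2N$, every minimizer of the LOO error is Bayes consistent for every distribution. With a limit on the number of nonzero weights, this extends to $\log J\ll N/\log^2 N$ (Theorem 3). A corresponding result holds for the margin objective of [1] (Theorem 5).
2. The lower threshold is sharp. If $J=O(\log N)$, there are distributions on which no weights improve on $2p(1-p)$ by more than an arbitrarily small amount (Theorem 7).
3. The fitted rule attains the minimax rate over Hölder classes with a margin condition, up to logarithms (Theorem 4). Any weighted 1NN rule that does so must use polynomially many irrelevant features (Theorem 8).
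4. Once $J$ exceeds a constant times $N\log N$, unconstrained LOO minimization can fail completely (Theorem 9).

Thus, under label noise, removing the irrelevant features and minimizing the error of 1NN are incompatible goals.

Section 2 reviews related work. Section 3 constructs weights that make chosen samples the neighbors of all points near them. Section 4 proves the consistency results and rates, and Section 5 proves the converses. We close with the origins and limits of the work.

## 2 LITERATURE REVIEW

Methods that adapt a distance to labeled data include RELIEF [2], Simba [3], neighborhood components analysis [5] and the algorithm of [1]. Their theory concerns generalization [1], [3] or, for related kernel objectives, the exclusion of noise variables [6]. Kohavi and John [7] observed that an irrelevant feature can help a restricted learner, for example by supplying a missing intercept.

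Universal consistency of neighbor rules is classically obtained by letting the number of neighbors grow [8], also with data-dependent metrics [9, Ch. 26], [10]. A second route, which began with condensing and editing [11], [12], applies 1NN to a modified training set. Kontorovich and Weiss [13] and Hanneke et al. [14] obtained Bayes consistency in this way, and theirs are the closest results to ours. Paredes and Vidal [15] learn separate weights for individual prototypes. We allow only one global weight per feature. We know of no earlier consistency theorem for 1NN under this restriction.

Interpolating rules that average many labels can be consistent [16], whereas 1NN is a standard example of overfitting at a nonzero but limited cost [17]. Noise features are known to act as a ridge penalty in linear regression [18] and to improve bagging [19]. Those effects reduce the variance of an average, and 1NN takes no average. Our mechanism uses *hubs*, the centrally placed samples that are neighbors of many points in high dimension [20]. We show that feature selection can choose the hubs.

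The classical exponential bounds for the LOO error deteriorate with the dimension, since they rely on a geometric bound that excludes hubs [21], [22]. We therefore prove the auxiliary bound that we need in Section 4.

## 3 FEATURE WEIGHTS THAT EDIT THE TRAINING SET

Let $(X_n,Y_n)$, $1\le n\le N$, be independent copies of $(X,Y)$, with $N\ge3$ and $Y\in\{\pm1\}$. Write $X=(U,Z)\in\mathbb R^D$, where $D=d+J$. The relevant part $U\in\mathbb R^d$ has fixed dimension, and the law of $(U,Y)$ is arbitrary. The $J=J_N$ coordinates of $Z$ are independent of each other and of $(U,Y)$. They have a fixed law $\nu$ with a bounded density and sub-Gaussian tails. The standard Gaussian used in [1] is an example.

Put $\eta(u)=P(Y=1\mid U=u)$. Let $g^*$ be the Bayes rule and $L^*$ its error. A *weight vector* is a nonzero $w\in[0,\infty)^D$. It defines the distance

$$\|x-x'\|_w=\sum_jw_j|x_j-x'_j|.$$

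Let $h_w$ be the 1NN classifier for this distance, with ties broken by the smallest index. Let $L(w)$ be its error probability given the training set, and $\hat L(w)$ its LOO error. Let $\mathcal W_s$ be the set of weight vectors with at most $s$ nonzero entries.

The letters $c,C$ denote positive constants that may depend on $\nu$ and on the fixed parameters of a statement. "With high probability" means with probability tending to one. Minimizers are chosen measurably.

For $\zeta\sim\nu$, define

$$\psi(z)=E|z-\zeta|,\qquad \mu=E\psi(\zeta).$$

Small values of $\psi$ correspond to central values of a feature. Since $\psi'(z)=2\nu(-\infty,z]-1$, the variance of $\psi(\zeta)$ is positive. We also record that

$$q\mapsto|z-q|-|z'-q|\ \text{ is not $\nu$-a.s. constant, for $\nu\otimes\nu$-a.e. }(z,z').\tag{1}$$

Indeed, this function takes opposite nonzero values on the two sides of the interval between $z$ and $z'$.

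Choose a set $\mathcal I$ of $m\ge1$ training indices, called *prototypes*, using only the pairs $(U_n,Y_n)$. We select the noise features in which the prototypes happen to be central on average:

$$T_l=\sum_{i\in\mathcal I}\big(\psi(Z_{il})-\mu\big),\qquad b_l=1\{T_l\le0\},\qquad \Delta_m=\frac{E|T_1|}{2m}.\tag{2}$$

Here and in the next lemma, the pairs $(U_n,Y_n)$ are held fixed.

**Lemma 1.** *We have $\Delta_m\ge c/\sqrt m$. Let $Z'$ be a fresh noise vector, or the noise vector of a training sample outside $\mathcal I\cup\{i\}$. For $k\le J$ and $t>0$,*

$$P\left(\Big|\frac1k\sum_{l\le k}b_l\big(|Z'_l-Z_{il}|-\mu\big)+\Delta_m1\{i\in\mathcal I\}\Big|\ge t\right)\le2e^{-ckt^2}.$$

*Proof.* If $i\notin\mathcal I$, then $b_l$ is independent of $(Z'_l,Z_{il})$, so each summand has mean zero. If $i\in\mathcal I$, symmetry among the prototypes gives the mean

$$E\big[b_l(\psi(Z_{il})-\mu)\big]=\frac1mE\big[T_l1\{T_l\le0\}\big]=-\Delta_m.$$

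The summands are independent and sub-Gaussian, uniformly in $m$, which gives the tail bound. Finally, Hölder's inequality gives $E|T_1|\ge(ET_1^2)^{3/2}/(ET_1^4)^{1/2}\ge c\sqrt m$. ∎

The selected features thus shorten the distance to every prototype by about the same amount.

**Algorithm 1.** Input: prototypes $\mathcal I$ and a radius $\delta>0$.

1. Set $k=\lceil C_1m\log N\rceil$, where $C_1$ is a large constant depending on $\nu$.
2. Give noise feature $l\le k$ the weight $b_l$, and the other noise features weight zero.
3. Give each coordinate of $U$ the weight $k\Delta_m/(2\delta)$.

**Theorem 1.** *Suppose $k\le J$. Condition on the pairs $(U_n,Y_n)$ and on a test value $U$ within $\ell_1$ distance $\delta$ of a prototype. With probability at least $1-N^{-2}$, the nearest neighbor of $X=(U,Z)$ under the weights of Algorithm 1 is a prototype $i$ with $\|U-U_i\|_1<2\delta$.*

*Proof.* Apply Lemma 1 with $t=\Delta_m/4$ and take a union bound over $i$. Subtract the common term $\mu\sum_{l\le k}b_l$ from every distance and divide by $k\Delta_m$. The result for sample $i$ differs by less than $1/4$ from

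$$\frac{\|U-U_i\|_1}{2\delta}-1\{i\in\mathcal I\}.$$

It is therefore below $-1/4$ for a prototype within distance $\delta$. It is above $-1/4$ for every nonprototype and for every prototype at distance at least $2\delta$. ∎

Algorithm 1 serves as a comparison in our proofs. The procedures studied next are told neither the prototypes nor which features are relevant.

## 4 ANALYSIS OF SAMPLE COMPLEXITY

We first show that the LOO error is reliable uniformly over $\mathcal W_s$. Recall that $q$ affine functions on $\mathbb R^s$ have at most $\sum_{j\le s}2^j\binom qj\le(2q+1)^s$ sign patterns, counting zero as a sign. Summing over supports,

$$q\text{ affine functions of $w$ have at most }\big(D(2q+1)\big)^s\text{ sign patterns on }\mathcal W_s.\tag{3}$$

**Definition 1.** *A decision list on $\{\pm1\}^N$ reads coordinates in a fixed order. It stops at the first coordinate that takes its prescribed value and returns the output attached to that coordinate. If it never stops, it returns a default output.*

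The next proof combines a subcube argument from [23] with the coloring method of [24].

**Lemma 2.** *Let $\sigma$ be uniform on $\{\pm1\}^N$. For each $n$, let $a_n,a'_n$ be $\{0,1\}$-valued decision lists that do not read $\sigma_n$. For a universal $C$, all $t\ge1$ and all $0<\lambda\le1$,*

$$P\left(\sum_n\sigma_n(a_n-a'_n)>\lambda\sum_n(a_n+a'_n)+\frac{Ct\log N}{\lambda}\right)<e^{-t}.$$

*Proof.* Suppose that this event $\mathcal B$ has probability at least $e^{-t}$. Choose a subcube $\mathcal C$ maximizing $P(\mathcal B\mid\mathcal C)\,2^{-\operatorname{codim}(\mathcal C)/2}$. Then $\mathcal C$ fixes at most $3t$ coordinates, and $P(\mathcal B\mid\mathcal C)\ge e^{-t}$. By maximality, any subcube $\mathcal C'\subset\mathcal C$ that fixes $r$ further coordinates satisfies

$$P(\mathcal C'\mid\mathcal B\cap\mathcal C)=2^{-r}\frac{P(\mathcal B\mid\mathcal C')}{P(\mathcal B\mid\mathcal C)}\le2^{-r/2}.$$

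On $\mathcal C$, truncate every list after $r=\lceil2\log_2(4N)\rceil$ free coordinates. A list can differ from its truncation only on one such subcube $\mathcal C'$. Hence, given $\mathcal C$, with probability at least $e^{-t}/2$ the event $\mathcal B$ occurs and all $2N$ lists equal their truncations.

Let $v_n$ be the difference of the two truncated lists at $n$. Join each free index $n$ to the at most $2r$ free coordinates that they read. Every subgraph has a vertex of degree at most $4r$, so the graph has a proper coloring with $\chi=4r+1$ colors.

The values $v_n$ in one color class are determined by the signs outside that class. Since $\cosh x\le e^{x^2/2}$, the sum of $\lambda\sigma_nv_n-\lambda^2v_n^2/2$ over the class has exponential moment at most one. By convexity, so does the average of the $\chi$ class sums. Therefore

$$\sum_{n\text{ free}}\sigma_nv_n\le\frac\lambda2\sum_{n\text{ free}}v_n^2+\frac{\chi(t+1)}\lambda$$

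except with conditional probability $e^{-t-1}<e^{-t}/2$. When the truncations are exact, $v_n^2\le a_n+a'_n$. The fixed indices contribute at most $3t$. This is a contradiction for large $C$. ∎

Section 4.3 needs a slightly more general neighbor. Fix $\tau\in\mathbb R$. The *$\tau$-neighbor* of $(x,y)$ is the training sample minimizing $\|x-X_i\|_w+\tau1\{Y_i=y\}$, with ties broken by index. Fix also a measurable function $f(x,y,y')\in\{0,1\}$, evaluated with $y'$ the label of that neighbor. Let $F(w)$ be its mean on a fresh sample, and $\hat F(w)$ its LOO average. Put

$$\kappa_s=\frac{s\log N\,\log(ND)}N.$$

**Theorem 2.** *For each $s\ge1$ and $0<\lambda\le1$, with probability at least $1-N^{-2}$,*

$$|\hat F(w)-F(w)|\le\lambda F(w)+C\kappa_s/\lambda\qquad\text{for all }w\in\mathcal W_s.\tag{4}$$

*Proof.* Pair each training sample with an independent copy. Let $F'(w)$ be the average of $f$ over the copies, where copy $n$ takes its neighbor among the training samples other than $n$.

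Condition on the unordered pairs, and let $\sigma_n$ indicate which member of pair $n$ is used for training. For fixed $w$, the values of $f$ at the two members are decision lists $a_n,a'_n$ that do not read $\sigma_n$. Moreover,

$$N(\hat F-F')=\sum_n\sigma_n(a_n-a'_n),\qquad N(\hat F+F')=\sum_n(a_n+a'_n).$$

The lists are determined by the signs of at most $(2N)^3$ affine functions of $w$. By (3) and Lemma 2, applied to both signs, with probability at least $1-N^{-2}/2$,

$$|\hat F-F'|\le\lambda(\hat F+F')+C\kappa_s/\lambda\qquad\text{throughout }\mathcal W_s.\tag{5}$$

Now fix the training set and any $w$. Then $NF'$ is a sum of independent indicators. Its mean is within one of $NF$, because the probabilities that a fresh sample has neighbor $n$ sum to one. By Chebyshev's inequality,

$$|F'-F|\le\lambda F+C/(\lambda N)$$

with conditional probability at least $1/2$.

For $\lambda\le1/2$, this inequality and (5) imply $|\hat F-F|\le7\lambda F+C\kappa_s/\lambda$. Hence the probability that some $w$ violates the last bound is at most twice the probability that (5) fails. Replace $\lambda$ by $\lambda/7$. ∎

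### 4.1 Universal Consistency

**Theorem 3.** *Suppose that $J/\log N\to\infty$, and that $s=s_N$ satisfies $s/\log N\to\infty$ and $\kappa_s\to0$. Let $\hat w$ be any minimizer of $\hat L$ over $\mathcal W_s$. Then $EL(\hat w)\to L^*$ for every law of $(U,Y)$.*

Such an $s$ exists whenever $\log J=o(N/\log^2N)$. If $J=o(N/\log^2N)$, one may take $s=D$ and impose no constraint.

*Proof.* Theorem 2 with $\tau=0$ and $\lambda=\sqrt{\kappa_s}$ gives $E\sup_{\mathcal W_s}|\hat L-L|\to0$. It remains to find one good vector in $\mathcal W_s$.

Fix $\varepsilon>0$. Choose compact sets $K_\pm\subset\{g^*=\pm1\}$ of total probability at least $1-\varepsilon$. Choose $\delta$ so that they are more than $2\delta$ apart. Divide each into finitely many Borel cells of diameter at most $\delta$.

The Bayes label has conditional probability at least $1/2$. So, with high probability, each cell of positive probability contains a sample with $Y_n=g^*(U_n)$. Take one such sample per cell as a prototype. Their number is bounded, so the output $w^\circ$ of Algorithm 1 is defined and lies in $\mathcal W_s$ for large $N$.

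By Theorem 1, $h_{w^\circ}(X)=g^*(U)$ for almost every $U\in K_+\cup K_-$, except with probability $N^{-2}$. Hence $EL(w^\circ)\le L^*+\varepsilon+o(1)$. ∎

The same proof covers any finite number of classes, with one compact set for each Bayes region.

### 4.2 Rates of Convergence

Fix $\alpha\ge0$, $0<\beta\le1$, $H\ge2$ and $A\ge1$. Let $\mathcal P$ be the class of laws with $U\in[0,1]^d$ that satisfy

$$|\eta(u)-\eta(u')|\le H\|u-u'\|_1^\beta,\qquad P\big(|2\eta(U)-1|\le t\big)\le At^\alpha$$

for all $u,u'$ in the support and all $t>0$. No density is assumed for $U$.

**Theorem 4.** *Let $1\le s\le D$, and let $\hat w$ minimize $\hat L$ over $\mathcal W_s$. Uniformly over $\mathcal P$,*

$$EL(\hat w)-L^*\le C\left(\frac{\log N}s\right)^{(1+\alpha)\beta/d}+C\kappa_s^{(1+\alpha)/(2+\alpha)}.\tag{6}$$

*In particular, if $J\ge N^{d/((2+\alpha)\beta+d)}\log N$, a suitable $s$ gives*

$$EL(\hat w)-L^*\le C\left(\frac{\log^2N\,\log(ND)}N\right)^{\frac{(1+\alpha)\beta}{(2+\alpha)\beta+d}}.\tag{7}$$

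*Proof.* We may assume that $\kappa_s\le1$ and that $s/\log N$ exceeds a large constant, since otherwise (6) is trivial. Write $\mathcal E(w)=L(w)-L^*$.

Divide $[0,1]^d$ into $m\asymp s/\log N$ equal cubes, with $d+\lceil C_1m\log N\rceil\le s$. Their diameter is $\delta\le Cm^{-1/d}$. In each cube choose a sample carrying its Bayes label, if there is one. A cube of probability $q$ lacks one with probability at most $(1-q/2)^N$. The expected mass of such cubes is therefore at most $m/N$.

Apply Algorithm 1 to obtain $w^\circ$, chosen arbitrarily if there are no prototypes. On the other cubes, except with probability $N^{-2}$, the prediction is $g^*(U_i)$ for some $U_i$ within $2\delta$ of $U$. This differs from $g^*(U)$ only if $|2\eta(U)-1|\le2H(2\delta)^\beta$. Hence

$$E\mathcal E(w^\circ)\le C\delta^{(1+\alpha)\beta}+m/N+N^{-2}.\tag{8}$$

Apply Theorem 2 with $\tau=0$ to the functions

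$$f^+=1\{y'\ne y=g^*(u)\},\qquad f^-=1\{y'=y\ne g^*(u)\}.$$

Then $F^+-F^-=\mathcal E$, and $\hat{\mathcal E}=\hat F^+-\hat F^-$ differs from $\hat L$ by a term independent of $w$. For every $t>0$,

$$F^++F^-=P\big(h_w(X)\ne g^*(U)\mid\text{data}\big)\le At^\alpha+\mathcal E/t.$$

Take $t=\kappa_s^{1/(2+\alpha)}$ and $\lambda=t/2$. With probability at least $1-2N^{-2}$, we get $|\hat{\mathcal E}-\mathcal E|\le\mathcal E/2+Ct^{1+\alpha}$ throughout $\mathcal W_s$. On this event, $\mathcal E(\hat w)\le3\mathcal E(w^\circ)+Ct^{1+\alpha}$. Together with (8), this proves (6). Balancing its two terms gives (7). ∎

The exponent in (7) is the minimax exponent found by Audibert and Tsybakov [25] when no lower bound on the density is imposed. Section 5.3 confirms this for our class $\mathcal P$.

### 4.3 The Margin Objective

Let $\rho_n(w)$ be the distance from $X_n$ to its nearest miss (a sample of the other class), minus the distance to its nearest hit (another sample of its own class). Put $\phi(t)=\log(1+e^{-t})$. At zero kernel width, the objective of [1] is

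$$\hat R(w)=\frac1N\sum_n\phi(\rho_n(w)),\qquad w\ge0,\quad\|w\|_1\le B.\tag{9}$$

**Theorem 5.** *Let $U\in[0,1]^d$, and let both classes have positive probability. Suppose that $J/\log N\to\infty$, $B\to\infty$ and $B\log N\log(ND)=o(\sqrt N)$. If the weight vector $\hat w$ minimizes (9) up to $o(1)$, then $EL(\hat w)\to L^*$.*

*Proof.* Let $R^*$ be the infimum of $E\phi(Yf(X))$ over measurable $f$. Functions of $U$ give the same infimum. We use the calibration inequality of [26]: if a classifier $h$ satisfies $hf\ge0$, then

$$\big(P(h(X)\ne Y)-L^*\big)^2\le2\big(E\phi(Yf(X))-R^*\big).\tag{10}$$

Fix $\varepsilon>0$. With high probability, all training features are bounded in absolute value by $V=C\sqrt{\log(ND)}$. A fresh sample obeys the same bound except with probability $1/N$.

*Step 1: the minimum is at most $R^*+o_P(1)$.* Choose $H$ and an $H$-Lipschitz function $f$ with $|f|\le H$ and $E\phi(Yf(U))\le R^*+\varepsilon$. Divide the cube into finitely many cells of diameter at most $\varepsilon/H$. For each combination of cell and label that has positive probability, choose one prototype. This is possible with high probability.

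Give each coordinate of $U$ weight $H$. Give prototype $i$ its own block of $k=\lceil C_\varepsilon\log N\rceil$ noise features, with weights

$$\frac{o_i}{k\Delta_1}1\{\psi(Z_{il})\le\mu\},\qquad o_i=H+\tfrac12Y_if(U_i).$$

The total weight is bounded by a constant, so this vector is feasible for large $N$. Put $o_i=0$ for nonprototypes. Apply Lemma 1 to each block. With high probability, for every nonprototype $n$ and every $i\ne n$,

$$\Big|\,\|X_n-X_i\|_w-\big(\omega+H\|U_n-U_i\|_1-o_i\big)\Big|\le\varepsilon,$$

where $\omega$ does not depend on $n$ or $i$.

The prototype sharing the cell and label of $n$ is at distance at most $\omega-H-\frac12Y_nf(U_n)+\frac52\varepsilon$. Every miss is at distance at least $\omega-H+\frac12Y_nf(U_n)-\varepsilon$. Thus $\rho_n\ge Y_nf(U_n)-4\varepsilon$. The prototypes themselves contribute $O(V/N)$ to (9). Hence $\hat R(\hat w)\le R^*+5\varepsilon+o_P(1)$.

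*Step 2: small training loss implies small test loss.* Let $S_w(x)$ be the distance from $x$ to the negative training samples minus its distance to the positive ones. Then $h_wS_w\ge0$.

We sparsify by Maurey's method, as in [27]. Given a feasible $w$, draw $s=\lceil CB^2V^2\varepsilon^{-2}\log N\rceil$ features independently from $w/\|w\|_1$. Give each draw weight $\|w\|_1/s$. By Hoeffding's inequality, the distance between two points bounded by $V$ changes by more than $\varepsilon$ with probability at most $N^{-3}$.

Some draw therefore preserves all training margins to within $2\varepsilon$, and preserves $S_w(X)$ to within $2\varepsilon$ outside a set of probability $2/N$. Our assumption gives $\kappa_s\to0$.

The $\tau$-neighbor is a miss if the margin is below $\tau$, and only if it is at most $\tau$. Apply Theorem 2 to the sparse vector. For each $\tau$, uniformly over feasible $w$,

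$$P\big(YS_w(X)+2\varepsilon<\tau\mid\text{data}\big)\le\frac1N\#\{n:\rho_n(w)-2\varepsilon\le\tau\}+o_P(1).$$

Integrate against $-\phi'(\tau)\,d\tau$ over $[-T,T]$, using bounded convergence for the error term. With $S^T_w$ denoting $S_w$ clipped to $[-T,T]$, we obtain

$$E\big[\phi(YS^T_w(X))\mid\text{data}\big]\le\hat R(w)+4\varepsilon+\phi(T)+o_P(1).$$

Combine this with Step 1 and (10). Then let $\varepsilon\to0$ and $T\to\infty$. ∎

## 5 THE NUMBER OF IRRELEVANT FEATURES

The first three results of this section apply to every choice of weights, including choices made with knowledge of the distribution.

### 5.1 Perfect Feature Selection Is Inconsistent

**Theorem 6.** *Suppose that the coordinates of $U$ have no atoms, that $0<p\le\eta\le1-p$, and that $\log D\le N^{1/3}$. For $s=\lfloor\frac12\log_3N\rfloor$,*

$$\inf_{w\in\mathcal W_s}L(w)\ge L^*+p(1-2L^*)-o_P(1).$$

*Proof.* We use the usual packing bound for neighbor graphs. In any norm, $\|x-x'\|\ge\|x\|\ge\|x'\|>0$ implies that the unit vectors of $x$ and $x'$ are at least one apart. By comparing volumes, a sample is therefore the nearest neighbor of at most $3^s\le\sqrt N$ others.

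Condition on all features and fix the neighbor graph. The neighbor of sample $n$ has a label different from $g^*(U_n)$ with probability at least $p$. The conditional mean of $\hat L$ is thus at least

$$\frac1N\sum_n\Big(\min\{\eta(U_n),1-\eta(U_n)\}+p\,|2\eta(U_n)-1|\Big),$$

which tends to $L^*+p(1-2L^*)$.

Changing one label changes $N\hat L$ by at most one plus the in-degree of that sample. The squares of these bounds sum to at most $4N^{3/2}$. By McDiarmid's inequality, $\hat L$ falls $\varepsilon$ below its mean with probability at most $e^{-\varepsilon^2\sqrt N/2}$. By (3), there are $\exp(O(N^{1/3}\log N))$ graphs. A union bound and Theorem 2 finish the proof. ∎

When $L^*<1/2$, any consistent choice of weights in this setting must therefore select at least $\frac12\log_3N-d$ irrelevant features with high probability.

### 5.2 The Threshold for Universal Consistency

**Theorem 7.** *Let $K\ge1$, $0<p<1/2$ and $\varepsilon_0>0$. There is a law of $(U,Y)$ with $L^*=p$ such that, along any sequence with $N\to\infty$ and $J\le K\log N$,*

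$$\inf_wL(w)\ge2p(1-p)-\varepsilon_0\quad\text{with high probability.}$$

Together with Theorem 3, this gives the exact threshold. In the range $\log J=o(N/\log^2N)$, feature-weighted 1NN can be made universally consistent if and only if $J/\log N\to\infty$.

For large $K$, hubs do exist, so the packing bound no longer suffices. We show instead that their number is bounded. For $a\ge0$ and $z,q\in\mathbb R$, define

$$G(a,z)=Ee^{-a|z-\zeta|},\qquad\ell(a,z,q)=-a|z-q|-\log G(a,z).$$

Let $\pi_{a,z}$ be the probability measure $e^{\ell(a,z,q)}\nu(dq)$. Let $Q_a$ be the law of $(z,q)$ when $z\sim\nu$ and $q\sim\pi_{a,z}$. Put

$$I(a)=E_{Q_a}\ell,\qquad\Gamma(a)=\int\Big(\int e^{\ell(a,z,q)/2}\,\nu(dz)\Big)^2\nu(dq).$$

**Lemma 3.** *There are $c_0,C>0$ such that, for all $a\ge0$:*

1. $E_{Q_a}\big(\ell-\log(1+a)\big)^2\le C$;
2. $|\partial_a\ell|\le|z|+|q|+C$ *and* $0\le I'(a)\le C\min(a,1)$;
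3. $\Gamma(a)\le e^{-c_0I(a)}$.

*Proof.* The bounded density gives $G\le C/(1+a)$. Divide the line into intervals of length $1/(1+a)$. Then $G(a,z)$ is at least $e^{-1}$ times the mass of the interval containing $z$. Counting the intervals that meet $[-t,t]$ gives, for $t\ge1$,

$$\nu\{z:(1+a)G(a,z)\le e^{-t}\}\le P(|\zeta|>t)+(2t+2)e^{1-t}\le Ce^{-t/2}.$$

Outside this set,

$$\pi_{a,z}(a|z-q|>4t)\le e^{-2t}G(a/2,z)/G(a,z)\le Ce^{-t}.$$

Thus $|\log((1+a)G)|$ and $a|z-q|$ have exponential tails under $Q_a$, uniformly in $a$. This proves part 1.

Next, $\partial_a\ell=-|z-q|+\int|z-q'|\,\pi_{a,z}(dq')$. The integral decreases in $a$, so it is at most $|z|+E|\zeta|$. Also,

$$I'(a)=a\int\operatorname{Var}_{\pi_{a,z}}(|z-q|)\,\nu(dz).$$

For $a\ge1$, the tail bound makes this at most $C/a$. For $a\le1$, the inequality $\big||z-q|-|z|\big|\le|q|$ bounds each variance by $E[\zeta^2e^{|\zeta|}]/Ee^{-|\zeta|}$. This proves part 2.

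For part 3, let $z,z',q$ be independent with law $\nu$. Then

$$1-\Gamma(a)=\tfrac12E\big(e^{\ell(a,z,q)/2}-e^{\ell(a,z',q)/2}\big)^2.$$

By (1), this is positive for $a>0$. By Fatou's lemma it is lower semicontinuous, and

$$\liminf_{a\to0}\frac{1-\Gamma(a)}{a^2}\ge\tfrac18E\big(|z-q|-\psi(z)-|z'-q|+\psi(z')\big)^2>0.$$

Since $I(a)\le Ca^2$, part 3 holds on every bounded range of $a$.

For large $a$, write $\Gamma(a)=E\int\sqrt{d\pi_{a,z}\,d\pi_{a,z'}}$. If $|z-z'|>2a^{-1/2}$, every $q$ is farther than $a^{-1/2}$ from one of $z,z'$. The Cauchy–Schwarz inequality then gives

$$\Gamma(a)\le Ca^{-1/2}+2\,Q_a\big(a|z-q|>\sqrt a\big)^{1/2}\le Ca^{-1/2}.$$

Since $I(a)\le\log(1+a)+C$, this completes the proof. ∎

*Proof of Theorem 7.* Take $d=1$. For larger $d$, fill the other coordinates of $U$ with noise and increase $K$ by one. We may assume $J\ge1$.

Let $U$ be uniform on $[0,1]$ and put $g(u)=(-1)^{\lfloor Mu\rfloor}$, where the integer $M$ is chosen last. Let $Y=\xi g(U)$, where $\xi$ is an independent sign equal to $-1$ with probability $p$. Then

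$$L(w)=\tfrac12-\tfrac12(1-2p)\,E\big[h_w(X)g(U)\mid\text{data}\big].\tag{11}$$

Put $\Lambda=\log N$ and $\varepsilon=\min(1/10,c_0/22)$. Draw $N$ independent test points. With high probability, all training and test noise vectors have $\ell_1$ norm at most $C\Lambda$. For vectors $a,z,q$, let $\ell_a(z,q)$ and $I(a)$ be the sums of the scalar quantities over coordinates. Let $\Gamma(a)$, $\pi_{a,z}$ and $Q_a$ be the corresponding products.

*Step 1: a net of polynomial size.* For a small constant $\delta$, define

$$\mathcal A=\big\{a\in(\delta\mathbb Z_{\ge0})^J:\ |I(a)-(1-4\varepsilon)\Lambda|\le\varepsilon\Lambda\big\}.$$

By Lemma 3, its members satisfy $\sum_l\log(1+a_l)\le\Lambda+CJ$. Hence

$$|\mathcal A|\le e^{2(\Lambda+CJ)}\Big(\sum_{j\ge0}(1+\delta j)^{-2}\Big)^J\le N^{K'},$$

where $K'$ depends only on $K$, $\nu$ and $\delta$.

Suppose that the noise part $w_Z$ of $w$ is nonzero. Rescale $w$, which does not change $h_w$, so that $I(w_Z)=(1-4\varepsilon)\Lambda$. Round $w_Z$ to the grid to obtain $a$. If $\delta$ is small enough in terms of $K$ and $\nu$, part 2 of Lemma 3 gives $a\in\mathcal A$ and

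$$|\ell_a-\ell_{w_Z}|\le\varepsilon\Lambda\quad\text{on all test–training pairs.}\tag{12}$$

If $w_Z=0$, associate an arbitrary $a\in\mathcal A$ with $w$.

*Step 2: where nearest neighbors can lie.* Fix $a\in\mathcal A$. Under $Q_a$, the variance of $\ell_a$ is at most $CJ$. So, for $z$ outside an exceptional set of probability $O(1/\Lambda)$,

$$\pi_{a,z}\big\{q:(1-6\varepsilon)\Lambda\le\ell_a(z,q)\le(1-2\varepsilon)\Lambda\big\}\ge\tfrac12.$$

This set of $q$ has $\nu^{\otimes J}$-measure at least $N^{-1+2\varepsilon}/2$. Therefore, except with probability $e^{-N^\varepsilon/2}$, a nonexceptional test point $(u,z)$ has a training sample $j$ with

$$|U_j-u|\le N^{-\varepsilon}\quad\text{and}\quad\ell_a(z,Z_j)\ge(1-6\varepsilon)\Lambda.$$

With high probability, this holds for all $a\in\mathcal A$ and all nonexceptional test points. By Hoeffding's inequality, only $o(N)$ test points are exceptional, uniformly in $a$.

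Say that $(u,z)$ is *linked* to sample $i$ if

$$|U_i-u|\le N^{-\varepsilon}\quad\text{or}\quad\ell_a(z,Z_i)\ge(1-8\varepsilon)\Lambda.$$

Every nonexceptional test point is linked to its nearest neighbor $i$ under $w$. Indeed, suppose that the first condition fails. Then $w_Z\ne0$, and $i$ is at least as close as $j$ in the noise coordinates. So $\ell_{w_Z}(z,Z_i)\ge\ell_{w_Z}(z,Z_j)$, and (12) gives the second condition.

*Step 3: there are few hubs.* Call $i$ a *hub for $a$* if

$$\nu^{\otimes J}\big\{z:\ell_a(z,Z_i)\ge(1-8\varepsilon)\Lambda\big\}>N^{-\varepsilon}.$$

For a hub, $\int e^{\ell_a(z,Z_i)/2}\,\nu^{\otimes J}(dz)\ge N^{1/2-5\varepsilon}$. By Markov's inequality and part 3 of Lemma 3, a given sample is a hub with probability at most

$$N^{-1+10\varepsilon}\Gamma(a)\le N^{-1+10\varepsilon-c_0/2}\le N^{-1-\varepsilon}.$$

These events are independent across samples. The probability that some $a\in\mathcal A$ has $m$ hubs is thus at most $N^{K'-\varepsilon m}$. Fix $m>K'/\varepsilon$, and note that $m$ does not depend on $M$.

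A test point is linked to a given nonhub with probability at most $3N^{-\varepsilon}$. By Chernoff's bound, with high probability each nonhub is linked to at most $4N^{1-\varepsilon}$ test points, for all $a$.

*Step 4: the correlation in (11).* By (3), varying $w$ produces only $\exp(O(\Lambda^2))$ assignments of any $2N$ points to their nearest neighbors. The Vapnik–Chervonenkis inequality [9] therefore applies to the functions $h_w(x)g(u)$ and $g(u)1\{x\text{ has neighbor }i\}$. Their test averages are within $o_P(1)$ of their means, uniformly in $w$ and $i$.

For fixed $z$, the values of $u$ for which $(u,z)$ has neighbor $i$ form an interval, because each function $u\mapsto|u-U_i|-|u-U_j|$ is monotone. The integral of $g$ over an interval is at most $1/M$ in absolute value. So the hubs contribute at most $m/M+o_P(1)$ to the test average of $h_wg$. The remaining exceptional test points contribute $o(1)$.

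All other test points contribute $N^{-1}\sum_i\xi_ic_i$, where the coefficients depend only on $w$, $a$ and the features. They satisfy

$$\sum_i|c_i|\le N,\qquad\max_i|c_i|\le4N^{1-\varepsilon}.$$

Given the features, there are $\exp(O(\Lambda^2))$ possible coefficient vectors. For each, Hoeffding's inequality shows that the contribution exceeds $1-2p+N^{-\varepsilon/4}$ with probability at most $\exp(-N^{\varepsilon/2}/8)$.

Thus the correlation in (11) is at most $1-2p+m/M+o_P(1)$, uniformly in $w$. It follows that

$$\inf_wL(w)\ge2p(1-p)-\frac m{2M}-o_P(1).$$

Take $M\ge m/\varepsilon_0$. ∎

### 5.3 Optimal Rates Require Polynomially Many Features

The first term of (6) is sharp up to logarithms.

**Theorem 8.** *For every $N$ and $1\le s\le D$, some law in $\mathcal P$ satisfies*

$$E\inf_{w\in\mathcal W_s}L(w)-L^*\ge c\,\big(s\log(ND)\big)^{-(1+\alpha)\beta/d}.$$

*Proof.* Take $m=q^d$ grid points with spacing $1/(2q)$ in $[0,1/2]^d$, and put $\gamma=(2q)^{-\beta}/2$. Give each grid point $u$ probability $\gamma^\alpha/m$, with $E[Y\mid U=u]=\gamma\sigma_u$ for signs $\sigma_u$. Put the remaining mass at $(1,\dots,1)$, with label $+1$. All these laws belong to $\mathcal P$, and

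$$L(w)-L^*=\frac{\gamma^{1+\alpha}}2\Big(1-\frac1m\sum_u\sigma_uE_Zh_w(u,Z)\Big).\tag{13}$$

Choose $\sigma$ uniformly at random. At grid points, write $Y_n=\xi_n\sigma_{U_n}$, with independent signs $\xi_n$ of mean $\gamma$. Draw one test point $(u,Z'_u)$ for each grid point. By Jensen's inequality, the expected supremum over $w$ of the average in (13) is at most

$$E\sup_w\frac1m\sum_u\sigma_uY_{i(u)},$$

where $i(u)$ is the nearest neighbor of that test point.

Condition on the features and fix an assignment $i(\cdot)$. The terms with $U_{i(u)}=u$ are independent with mean $\gamma$. For the other terms, draw an edge from $u$ to $U_{i(u)}$ whenever the latter is a grid point. This graph has out-degree at most one, so it is 3-colorable. Within a color class, these terms are independent uniform signs given $\xi$ and the other classes.

The sum is therefore at most $\gamma m$ plus four centered sub-Gaussian variables, each with variance proxy $m$. By (3), the expected supremum is at most

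$$\gamma+C\sqrt{s\log(NDm)/m}.$$

Choose $m\asymp s\log(ND)$ with a large enough constant, so that this is at most $3/4$. Then (13) gives the lower bound $\gamma^{1+\alpha}/8$ on average over $\sigma$, and hence for some $\sigma$. ∎

In this family, flipping one sign changes the law of the sample by Kullback–Leibler divergence at most $CN\gamma^{2+\alpha}/m$. A wrong decision at one grid point costs $\gamma^{1+\alpha}/m$. Taking $q\asymp N^{1/((2+\alpha)\beta+d)}$ and applying Assouad's lemma as in [25] shows that no classifier improves the exponent in (7). When $J$ is polynomial in $N$, Theorem 8 shows that weighted 1NN needs $N^{d/((2+\alpha)\beta+d)-o(1)}$ nonzero weights to reach this exponent. All but $d$ of them belong to noise features.

### 5.4 Too Many Features

**Theorem 9.** *Suppose that both classes have positive probability and that $J\ge CN\log N$ for a large constant $C$. With high probability, some weight vector satisfies $\hat L(w)=0$ and $L(w)\ge\min_yP(Y=y)$.*

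*Proof.* With high probability, each class has at least two samples. Cover each class by vertex-disjoint paths with one or two edges, and let $\mathcal G$ be the resulting edge set. Put

$$\theta(z,z')=|z-z'|-\psi(z)-\psi(z')+\mu.$$

This function has conditional mean zero given either argument. By (1), its second moment $v$ is positive. Give $U$ weight zero, and set

$$w_l=1-\sin\Theta_l,\qquad\Theta_l=|\mathcal G|^{-1/2}\sum_{\{i,j\}\in\mathcal G}\theta(Z_{il},Z_{jl}).$$

Fix $i\ne j$ and let $R=|Z_{il}-Z_{jl}|-\mu$. Then $ER=0$ and $E[R\Theta_l]=|\mathcal G|^{-1/2}v\,1\{\{i,j\}\in\mathcal G\}$.

The paths that avoid $i$ and $j$ are independent of the rest. By the central limit theorem, they contribute a factor $e^{-v/2}+o(1)$ to $E[Re^{\sqrt{-1}\,\Theta_l}]$. Expand the contribution of the other paths, of which there are at most two, to first order. The remainder is $O(1/N)$. Taking imaginary parts gives, uniformly in $i,j$,

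$$E[w_lR]=-|\mathcal G|^{-1/2}ve^{-v/2}\Big(1\{\{i,j\}\in\mathcal G\}+o(1)\Big).$$

Edges and nonedges thus differ in mean by at least $c/\sqrt N$. The variables $w_lR$ are independent over $l$ and sub-Gaussian. A union bound shows that, with high probability, every edge is shorter than every nonedge. Hence $\hat L(w)=0$. The prediction on a fresh sample depends only on its noise, so it is independent of the label. ∎

## 6 DISCUSSION

This work starts from three choices made in [1]: a weighted Manhattan distance, a LOO criterion, and independent noise appended to the data. Together they give the learner a freedom that is not visible in the formulation. About $\log N$ noise features suffice to make one chosen sample a hub. Feature weighting can thereby imitate the prototype selection that [13], [14] perform explicitly, and the LOO criterion rewards it for doing so.

There is a practical consequence for the interpretation of weights. A selected feature can improve the accuracy of 1NN on independent test data while being independent of the label and of every other feature. Validating the classifier on new data therefore does not establish that its selected features are relevant. A similar warning for bagging appears in [19].

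Our results concern global minimizers and large samples. We have not shown that the fixed-point recursion of [1], or another local search, finds these weights. We have also assumed independent noise features. Finally, the point at which unconstrained minimization begins to fail is located only between $N/\log^2N$ and $N\log N$.

## References

1. Y. Sun, S. Todorovic, S. Goodison. Local-Learning-Based Feature Selection for High-Dimensional Data Analysis. IEEE Trans. Pattern Anal. Mach. Intell. 2010; 32(9):1610–1626.
2. K. Kira, L. Rendell. A Practical Approach to Feature Selection. Proc. ICML; 1992.
3. R. Gilad-Bachrach, A. Navot, N. Tishby. Margin Based Feature Selection—Theory and Algorithms. Proc. ICML; 2004.
4. T. Cover, P. Hart. Nearest Neighbor Pattern Classification. IEEE Trans. Inf. Theory. 1967; 13(1).
5. J. Goldberger, S. Roweis, G. Hinton, R. Salakhutdinov. Neighbourhood Components Analysis. Advances in Neural Information Processing Systems 17; 2005.
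6. K. Liu, F. Ruan. A Self-Penalizing Objective Function for Scalable Interaction Detection. arXiv:2011.12215.
7. R. Kohavi, G. John. Wrappers for Feature Subset Selection. Artificial Intelligence. 1997; 97.
8. C. Stone. Consistent Nonparametric Regression. Ann. Statist. 1977; 5(4).
9. L. Devroye, L. Györfi, G. Lugosi. A Probabilistic Theory of Pattern Recognition. Springer; 1996.
10. S. Hatko. k-Nearest Neighbour Classification of Datasets with a Family of Distances. arXiv:1512.00001.
11. P. Hart. The Condensed Nearest Neighbor Rule. IEEE Trans. Inf. Theory. 1968; 14(3).
12. D. Wilson. Asymptotic Properties of Nearest Neighbor Rules Using Edited Data. IEEE Trans. Syst. Man Cybern. 1972; 2(3).
13. A. Kontorovich, R. Weiss. A Bayes Consistent 1-NN Classifier. Proc. AISTATS; 2015.
14. S. Hanneke, A. Kontorovich, S. Sabato, R. Weiss. Universal Bayes Consistency in Metric Spaces. Ann. Statist. 2021; 49(4).
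15. R. Paredes, E. Vidal. Learning Weighted Metrics to Minimize Nearest-Neighbor Classification Error. IEEE Trans. Pattern Anal. Mach. Intell. 2006; 28(7).
16. M. Belkin, D. Hsu, P. Mitra. Overfitting or Perfect Fitting? Risk Bounds for Classification and Regression Rules That Interpolate. Proc. NeurIPS; 2018.
17. N. Mallinar et al. Benign, Tempered, or Catastrophic: Toward a Refined Taxonomy of Overfitting. Proc. NeurIPS; 2022.
18. D. Kobak, J. Lomond, B. Sanchez. The Optimal Ridge Penalty for Real-World High-Dimensional Data Can Be Zero or Negative Due to the Implicit Ridge Regularization. J. Mach. Learn. Res. 2020; 21.
19. L. Mentch, S. Zhou. Getting Better from Worse: Augmented Bagging and a Cautionary Tale of Variable Importance. J. Mach. Learn. Res. 2022; 23.
20. M. Radovanović, A. Nanopoulos, M. Ivanović. Hubs in Space: Popular Nearest Neighbors in High-Dimensional Data. J. Mach. Learn. Res. 2010; 11.
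21. L. Devroye, T. Wagner. Distribution-Free Inequalities for the Deleted and Holdout Error Estimates. IEEE Trans. Inf. Theory. 1979; 25(2).
22. A. Celisse, T. Mary-Huard. Theoretical Analysis of Cross-Validation for Estimating the Risk of the k-Nearest Neighbor Classifier. J. Mach. Learn. Res. 2018; 19.
23. M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles Are Nonnegative Juntas. SIAM J. Comput. 2016; 45(5).
24. S. Janson. Large Deviations for Sums of Partly Dependent Random Variables. Random Structures & Algorithms. 2004; 24(3).
25. J.-Y. Audibert, A. Tsybakov. Fast Learning Rates for Plug-In Classifiers. Ann. Statist. 2007; 35(2).
26. T. Zhang. Statistical Behavior and Consistency of Classification Methods Based on Convex Risk Minimization. Ann. Statist. 2004; 32(1).
27. T. Zhang. Covering Number Bounds of Certain Regularized Linear Function Classes. J. Mach. Learn. Res. 2002; 2.
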